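\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}

\title{\bfseries The Sample Complexity of Linear-Sleeve Functions\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear-sleeve function $f(x)=g(\dist(x,L)^2)$ depends only on the distance to an unknown subspace $L\subset\R^N$. We study how many noisy values at Gaussian random points are needed to find $L$ efficiently when its codimension $d$ grows with $N$. Up to logarithmic factors, the threshold is $d^2/I$, where $I$ is the mutual information between an observed value and the norm of the sampling point. A spectral algorithm attains it for every $d<N/2$, without knowing the bounded profile $g$ and without smoothness, monotonicity or an initial guess. For $d\le N^{1-\delta}$ we prove that low-degree polynomial estimators succeed above this threshold and fail below it. For a profile of Laguerre exponent $\ell$ the threshold is $N^\ell/d^{\ell-2}$, whereas exhaustive search needs $\Theta(dN)$ samples. Thus for $\ell\ge3$ the threshold decreases as the number of unknowns increases, and the gap closes when $d$ is proportional to $N$.
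\end{abstract}

\section{Introduction}
Smoothness alone does not make a function of many variables recoverable from a reasonable number of its values. The usual remedy for this curse of dimensionality is to assume that the function is built from a simple profile and a hidden geometric object. One then wants to know how many values determine this object, and how many allow us to compute it. When the sampling points are observed and cannot be chosen, these two numbers may be very different.

\subsection{Ridge Functions}
The best understood model is that of ridge functions $f(x)=g(Ax)$ with $A\in\R^{d\times N}$. Their recovery from chosen point queries was studied in \cite{CDDKP,FSV,MUV}. For random points the problem is known as single-index ($d=1$) or multi-index regression, and a classical approach is sliced inverse regression \cite{Li,CW}.

For Gaussian points and $d=1$, Damian, Pillaud-Vivien, Lee and Bruna \cite{DPLB} associated with the profile a \emph{generative exponent} $k^*$. They showed that about $N^{\max\{1,k^*/2\}}$ samples suffice for an efficient algorithm and are necessary for low-degree polynomials. Joshi, Koubbi, Misiakiewicz and Srebro \cite{JKMS} showed that the fastest of these algorithms owe their speed to the use of the norm of the sampling point. The theory was extended to several indices by Damian, Lee and Bruna \cite{DLB} and by Latourelle-Vigeant and Misiakiewicz \cite{LM}. In these works $d$ is fixed or slowly growing, and the lower bounds come from a testing problem. At the other extreme, Wang, Nichani and Lee \cite{WNL} learn polynomials of a quadratic form of high rank from about $N^2$ samples, provided that the outer polynomial has nonzero mean slope.

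\subsection{Sleeve Functions}
Keiper \cite{Kei} introduced sleeve functions $g(\dist(x,M)^2)$ as a generalization of ridge functions. She treated linear subspaces $M=L$, and Beinert \cite{Bei} treated curves. The linear case is attractive because the profile remains univariate however large the codimension $d$ of $L$ is.

The first algorithm in \cite{Kei} uses $d(N+1)$ exact, adaptively chosen queries. The second minimizes a nonconvex objective over the Grassmannian. Its analysis needs a monotone profile, about $N^2/2$ prescribed points and a global minimizer, and the experiments start near the true subspace. They suggest that nonmonotone profiles can be handled as well. We ask for which profiles, and from how many samples, $L$ can be computed from scratch when the data are noisy and passively observed, as they would be in the sensor network that motivates \cite{Kei}.

\begin{definition}
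Let $L\subset\R^N$ be a subspace of codimension $d$, $1\le d<N/2$, and let $P$ be the orthogonal projection onto $L^\perp$. A \emph{linear-sleeve model} is a pair $(X,Y)\in\R^N\times\R$ such that $X$ is standard Gaussian and the conditional law of $Y$ given $X$ depends only on $\dist(X,L)^2=|PX|^2$. We call this conditional law the \emph{channel}. The \emph{norm information} is the Shannon mutual information
\[
I:=I(Y;|X|).
\]
\end{definition}

We observe $n$ independent copies $(X_i,Y_i)$ and wish to estimate $P$. The main example is
\begin{equation}\label{eq:reg}
Y=g(\dist(X,L)^2)+\xi,\qquad g:[0,\infty)\to[-1,1]\ \text{measurable},
\end{equation}
with independent standard Gaussian noise $\xi$. The law of $(Y,|X|)$, and hence $I$, does not depend on the position of $L$.

\subsection{Our Contribution}
We show that the single number $I$ governs the problem. Throughout, $I\ge N^{-K}$ for an arbitrary fixed $K\ge1$, which is the range of polynomial sample sizes.

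\begin{itemize}
\item \emph{Spectral Algorithm.} In the model \eqref{eq:reg}, for every $d<N/2$, a polynomial-time algorithm that does not know $g$ returns a projection $\hat P$ with
\[
\|\hat P-P\|\lesssim \log^8(nN)\,\frac{d}{\sqrt{nI}}
\]
with high probability (Theorem \ref{thm:unknown}). For a known channel, of any kind, the logarithmic factor is smaller (Theorem \ref{thm:known}).

\item \emph{Matching Lower Bound.} Let $d\le N^{1-\delta}$. For every channel, estimators of polylogarithmic degree in the $X_i$, with arbitrary dependence on the $Y_i$, asymptotically do no better than a constant guess when $n$ is a polylogarithmic factor below $d^2/I$. They recover $P$ when $n$ is a polylogarithmic factor above it (Theorem \ref{thm:threshold}). Dependence between $X$ and $Y$ is already detectable from about $1/I$ samples, so we bound the estimation error directly.

\item \emph{The Role of the Codimension.} If $\ell$ is the degree of the first nonconstant Laguerre polynomial in $|PX|^2$ that correlates with a function of $Y$, and this correlation is of constant size, then $I\asymp(d/N)^\ell$. The threshold is then
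\[
dN,\quad N^2,\quad N^3/d,\quad N^4/d^2,\ \dots\qquad\text{for }\ell=1,2,3,4,\dots
\]
Exhaustive search needs only $O(dN)$ samples (Section \ref{sec:ex}). For $d=1$ we have $k^*=2\ell$ and recover the exponent of \cite{DPLB}. For $d\asymp N$, every fixed $\ell$ allows efficient recovery from $O(dN)$ samples.
\end{itemize}

The lower bound is unconditional for polynomial estimators. As usual \cite{SW}, it is only evidence about general polynomial-time algorithms, and lattice methods can beat such bounds on noiseless data \cite{SZB}.

Section \ref{sec:pre} collects preliminaries. The algorithms are analyzed in Section \ref{sec:alg} and polynomial estimators in Section \ref{sec:low}. Section \ref{sec:ex} evaluates the threshold for concrete profiles.

\section{Preliminaries}\label{sec:pre}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We identify $G(d,N)$ with the set of orthogonal projections of rank $d$. The constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on parameters declared fixed, such as $K$ and $\delta$. We assume that $N$ is large in terms of these parameters.

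Put $a=d/2$, $b=(N-d)/2$, $\nu=N/2$ and
\[
S=\tfrac12|PX|^2,\qquad R=\tfrac12|X|^2,\qquad B=S/R .
\]
Then $S$ and $R-S$ are independent with densities $\gamma_a$ and $\gamma_b$, where $\gamma_a(s)=s^{a-1}e^{-s}/\Gamma(a)$. The variable $B$ is $\mathrm{Beta}(a,b)$ distributed and independent of $R$. It has mean $d/N$ and variance $\sigma^2=ab/(\nu^2(\nu+1))$. Define
\[
U=\frac{B-d/N}{\sigma},\qquad W=N\frac{XX^T}{|X|^2}-\Id,\qquad P_0=P-\frac dN\Id .
\]
Given $(Y,S,R)$, the directions of $PX$ and $X-PX$ are independent and uniform. Hence
\begin{equation}\label{eq:mean}
\E[W\mid Y,S,R]=\theta\,U P_0,\qquad \theta=\frac{\sigma\nu^2}{ab}\ge d^{-1/2}.
\end{equation}

By hypercontractivity \cite{Jan}, a polynomial $F$ of degree $2j$ satisfies $\|F(X)\|_p\le p^j\|F(X)\|_2$ for $p\ge2$. Since $RU$ is quadratic in $X$, we get $\nu\|U\|_p\le\|RU\|_p\le p\|R\|_2$. The same argument applies to $v^TWv$, whose variance is at most $2$ for a unit vector $v$. Thus
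\begin{equation}\label{eq:mom}
\|U\|_p\le2p,\qquad \|v^TWv\|_p\le3p\qquad(p\ge1).
\end{equation}
If $M=mP_0+E$ is symmetric and $m>0$, then by the Davis--Kahan theorem the projection $\hat P$ onto the $d$ leading eigenvectors of $M$ satisfies
\begin{equation}\label{eq:DK}
\|\hat P-P\|\le\min\{1,\,2\|E\|/m\}.
\end{equation}

Let $p_j$ and $\bar p_j$ be the orthonormal Laguerre polynomials for $\gamma_a$ and $\gamma_\nu$. Their leading coefficients are $(j!(a)_j)^{-1/2}$ and $(j!(\nu)_j)^{-1/2}$, where $(a)_j=a(a+1)\cdots(a+j-1)$. By the three-term recurrence, their coefficients in the variables $(s-a)/\sqrt a$ and $(r-\nu)/\sqrt\nu$ are bounded in terms of $j$ alone. If $\omega$ is uniform on the unit sphere of $L^\perp$, the classical generating function \cite[Section 5.1]{Sze} reads
\begin{equation}\label{eq:gen}
\E_\omega\, e^{\sqrt{2t}\,\omega^TX-t}=e^{-t}\sum_{j\ge0}\frac{(St)^j}{j!(a)_j}=\sum_{j\ge0}\frac{p_j(S)\,t^j}{\sqrt{j!(a)_j}} .
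\end{equation}
We describe the channel by
\[
\mu_j(y)=\E[p_j(S)\mid Y=y],\qquad \beta_j=\E\mu_j(Y)^2\le1 .
\]
Note that $\|\mu_j(Y)\|_p\le p^j$. Suppose that $j,k$ are fixed and $\|V\|_p\lesssim p^k$ for all $p\ge2$. Then
\begin{equation}\label{eq:trunc}
\E[\mu_j(Y)^2V^2]\lesssim\beta_j\log^{2k}(e/\beta_j).
\end{equation}
Indeed, for $p=2\log(e/\beta_j)$ the event $|V|>Cp^k$ has probability at most $e^{-p}\le\beta_j^2$, so by Cauchy--Schwarz it contributes $O(\beta_j)$.

Finally, put $\rho_j^2=(a)_j/(\nu)_j$. Then
\begin{equation}\label{eq:rho}
\Big(\frac dN\Big)^j\le\rho_j^2\le\Big(\frac{d+2j}N\Big)^j,\qquad \sum_{j\ge J}\rho_j^2=\frac{\nu+J-1}{b-1}\,\rho_J^2,
\end{equation}
where the last identity follows by telescoping.

\begin{lemma}\label{lem:compare}
We have $I\le\sum_{j\ge1}\beta_j\rho_j^2$. Conversely, $\beta_j\rho_j^2\lesssim I\log^{2j}(e/\beta_j)$ for each fixed $j\ge1$ with $\beta_j>0$.
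\end{lemma}

\begin{proof}
The polynomial $\E[\bar p_j(R)\mid S]$ has the same degree and leading coefficient as $\bar p_j$. It is orthogonal to $S^m$ for $m<j$, since $\E[S^m\mid R]$ is a multiple of $R^m$. It therefore equals $\rho_jp_j(S)$, and
\begin{equation}\label{eq:can}
\E[\bar p_j(R)\mid Y]=\rho_j\mu_j(Y).
\end{equation}
If $Y$ takes finitely many values, Parseval's identity shows that the $\chi^2$-information between $Y$ and $R$ is $\sum_{j\ge1}\beta_j\rho_j^2$, and this dominates $I$. In general, $I$ is the supremum over finite quantizations of $Y$, and quantization does not increase $\beta_j$.

For the converse let $\psi=\mu_j(y)\bar p_j(r)$. Under the joint law of $(Y,R)$ it has mean $\beta_j\rho_j$. Under the product of the marginals it has mean $0$ and second moment $\beta_j$. The squared Hellinger distance between the two laws is at most $I$. Cauchy--Schwarz gives $(\beta_j\rho_j)^2\le2I(\beta_j+\E\psi(Y,R)^2)$, and \eqref{eq:trunc} completes the proof.
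\end{proof}

\section{A Spectral Algorithm Using the Norm}\label{sec:alg}
For a weight $T=T(Y,R)$ consider
\[
M_T=\frac1n\sum_{i=1}^nT(Y_i,R_i)\,W_i .
\]
By \eqref{eq:mean}, $\E M_T=\theta\,\E[TU]\,P_0$. The available signal is therefore measured by
\[
T^*=\E[U\mid Y,R],\qquad \lambda=\|T^*\|_2\le1 .
\]
For $d=1$, matrices of this form are the estimators of \cite{DPLB,JKMS}. Our main task is to bound $\lambda$ from below by the norm information, uniformly in $d$ and in the channel.

\subsection{The Algorithm}
We begin with an algorithm that knows the channel.

\begin{algorithm}[NWS: Norm-Weighted Spectral method]
Let $T=\max\{-1,\min\{1,T^*\}\}$. Return the projection $\hat P$ onto the $d$ leading eigenvectors of $M_T$.
\end{algorithm}

\begin{theorem}\label{thm:known}
For every linear-sleeve model with $I\ge N^{-K}$, with probability at least $1-e^{-N}$ the output of NWS satisfies
\[
\|\hat P-P\|\lesssim\log^2\Big(e+\frac d{NI}\Big)\frac{d}{\sqrt{nI}} .
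\]
\end{theorem}

If the profile is unknown, we replace the weight by slicing, as in \cite{Li,CW}, but we slice the norm as well as the observed value. Put $\Lambda=\lceil\log N\rceil$ and $Z=(Y,(R-\nu)/\sqrt N)$. For a symmetric matrix $M$, let $\gap(M)$ be the difference between its $d$-th and $(d+1)$-st largest eigenvalues.

\begin{algorithm}[NSS: Norm-Sliced Spectral method]\leavevmode
\begin{enumerate}
\item Divide $\Omega=[-\Lambda,\Lambda]^2$ into square cells of side $\Lambda^{-6}$.
\item For each cell $A$ compute $n_A=\#\{i:Z_i\in A\}$ and $M_A=\sum_{i:Z_i\in A}W_i$.
\item Choose a cell $A$ and a sign $\epsilon$ that maximize $\gap(\epsilon M_A)/\sqrt{n_A+N}$.
\item Return the projection $\hat P$ onto the $d$ leading eigenvectors of $\epsilon M_A$.
\end{enumerate}
\end{algorithm}

NSS uses only $d$ and the data. It needs $O(nN^2)$ operations and $4\Lambda^{14}$ eigendecompositions of $N\times N$ matrices. We have not optimized the logarithms.

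\begin{theorem}\label{thm:unknown}
In the model \eqref{eq:reg} with $I\ge N^{-K}$, with probability at least $1-e^{-cN}$ the output of NSS satisfies
\[
\|\hat P-P\|\lesssim\log^8(nN)\,\frac{d}{\sqrt{nI}} .
\]
\end{theorem}

If $\|\hat P-P\|\le\varepsilon$, then for a fresh point $X$ the variables $|\hat PX|^2$ and $|PX|^2$ differ in $L^2$ by at most $\sqrt2\,\varepsilon$ times their standard deviation. For a profile that is Lipschitz on this scale, approximating $f$ thus reduces to univariate regression.

\subsection{Proof of Theorem \ref{thm:known}}
The first lemma is the key step. It rests on the fact that $T^*$ determines the score function of the norm in dimension $N+2$.

\begin{lemma}\label{lem:lsi}
For every channel,
\[
I\le\frac{2d}{N-d}\,\lambda^2+Ce^{-cN}.
\]
In particular, $\lambda^2\ge NI/(8d)$ if $I\ge N^{-K}$.
\end{lemma}

\begin{proof}
Quantize $Y$ to finitely many values, and with a small probability replace the result by a uniformly random one of these values. This does not increase $\lambda$, and it approximates $I$ arbitrarily well. We may therefore assume that, for each $y$, the function $\phi(s)=\Prob(Y=y\mid S=s)/\Prob(Y=y)$ lies between two positive constants.

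Let $V=\nu(1-B)/b$, which has mean $1$ and variance $a/(b(\nu+1))$. Fix $y$ and put
\[
F_0(r)=\E\,\phi(rB),\qquad F_1(r)=\E[V\phi(rB)],\qquad x=F_1/F_0 .
\]
Then $F_0\gamma_\nu$ is the density of $R$ given $Y=y$, and $x=\E[V\mid Y=y,R=r]$. With $c_0=\Gamma(\nu)/(\Gamma(a)\Gamma(b))$ we have
\[
r^{\nu-1}F_0=c_0\int_0^r\phi(s)s^{a-1}(r-s)^{b-1}ds,\qquad
r^{\nu}F_1=\frac{c_0\nu}b\int_0^r\phi(s)s^{a-1}(r-s)^{b}ds .
\]
Differentiating the second formula gives
\begin{equation}\label{eq:ode}
rF_1'=\nu(F_0-F_1).
\end{equation}
If $F$ and $rF'$ are bounded, integration by parts shows that $\int F\gamma_{\nu+1}=\int(F+rF'/\nu)\gamma_\nu$. For $F=F_1$ this gives $\int F_1\gamma_{\nu+1}=1$. For $F=F_1\log F_1$ it gives
\[
\int F_0\log F_0\;\gamma_\nu=\int F_1\log F_1\;\gamma_{\nu+1}+\int(x-1-\log x)F_0\gamma_\nu .
\]
The Gaussian logarithmic Sobolev inequality \cite{Gro} states that $\E[F\log F]\le\frac12\E[|\nabla F|^2/F]$ for $F>0$ of mean one. Applying it to $F_1(|z|^2/2)$ on $\R^{N+2}$ and using \eqref{eq:ode}, we obtain
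\[
\int F_1\log F_1\;\gamma_{\nu+1}\le\int\frac{r(F_1')^2}{F_1}\gamma_{\nu+1}=\nu\int\frac{(1-x)^2}{x}F_0\gamma_\nu .
\]
Moreover,
\[
x-1-\log x\le\frac{(1-x)^2}{x}\le2(1-x)^2+(1/x-2)_+ .
\]
Now average over $y$. We have $\E(1-x)^2=\lambda^2\Var V$, and Jensen's inequality applies to the convex function $(1/x-2)_+$. Hence
\[
I\le\frac{2a}b\lambda^2+(\nu+1)\,\E(1/V-2)_+ .
\]
The event $V<1/2$ implies $B>d/N+1/4$, which has probability at most $Ce^{-cN}$ by concentration on the sphere. Since $\E V^{-2}\le C$, Cauchy--Schwarz bounds the last term by $Ce^{-cN}$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $|T|\le1$ and $\|T\|_2\le\tau\le1$. With probability at least $1-e^{-N}$,
\[
\|M_T-\E M_T\|\lesssim\log(e/\tau)\big(\tau\sqrt{N/n}+N/n\big).
\]
\end{lemma}

\begin{proof}
Put $k=\log(e/\tau)$. For a unit vector $v$ and an integer $p\ge2$, H\"older's inequality and \eqref{eq:mom} give
\[
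\E|T\,v^TWv|^p\le\E[T^2|v^TWv|^p]\le\tau^{2-2/k}(3pk)^p\le e^2\tau^2(3ek)^p\,p! .
\]
By Bernstein's inequality, $|v^T(M_T-\E M_T)v|\lesssim k(\tau\sqrt{N/n}+N/n)$ except with probability $e^{-4N}$. A union bound over a $1/4$-net of the sphere with at most $9^N$ points proves the claim.
\end{proof}

To prove the theorem let $k=\log(e/\lambda)$. Since $\|T^*\|_p\le2p$, the event $|T^*|>Ck$ contributes at most $\lambda^2/2$ to $\E(T^*)^2$. The weight of NWS therefore satisfies $\|T\|_2\le\lambda$ and
\[
\E[TU]=\E\min\{|T^*|,|T^*|^2\}\gtrsim\lambda^2/k .
\]
By \eqref{eq:mean}, \eqref{eq:DK} and Lemma \ref{lem:conc}, the error is at most $\min\{1,Ck^2(t+t^2)\}\lesssim k^2t$, where $t=\lambda^{-1}\sqrt{dN/n}$. Lemma \ref{lem:lsi} finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:unknown}}
We first show that a single cell carries a polylogarithmic fraction of the signal. Write $\pi_A=\Prob(Z\in A)$ and $u_A=\E[U\mathbf 1_{Z\in A}]$.

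\begin{lemma}\label{lem:cell}
There is a cell $A^*$ with $u_{A^*}^2/\pi_{A^*}\gtrsim\lambda^2\Lambda^{-14}$ and $\pi_{A^*}\gtrsim\lambda^2\Lambda^{-16}$.
\end{lemma}

\begin{proof}
Call a quantity negligible if it is $O(e^{-c\Lambda^2})$. By Lemma \ref{lem:lsi}, $\lambda^2\ge N^{-K}/4$. Let $\mathcal E=\{|S-a|\le\Lambda\sqrt N\}$. The complement of $\mathcal E\cap\{Z\in\Omega\}$ has negligible probability. For $z=(y,u)$ and $r=\nu+u\sqrt N$, the density of $Z$ given $S=s$ is
\[
k_s(z)=\sqrt{N/2\pi}\;e^{-(y-g(2s))^2/2}\,\gamma_b(r-s).
\]
Define
\[
w_0(z)=\E[\mathbf 1_{\mathcal E}k_S(z)],\qquad w_1(z)=\sigma^{-1}\E[\mathbf 1_{\mathcal E}k_S(z)(S/r-d/N)] .
\]
On $\mathcal E\cap\{Z\in\Omega\}$ we have $\E[U\mid Z,\mathbf 1_{\mathcal E}]=w_1(Z)/w_0(Z)$. This conditional expectation has $L^2$ norm at least $\lambda$, so $\int_\Omega w_1^2/w_0\ge\lambda^2/2$. Divide $\Omega$ into $4\Lambda^4$ squares of side $1/\Lambda$. One of them, say $Q$ with centre $z_0$, satisfies $\int_Qw_1^2/w_0\ge\lambda^2/(8\Lambda^4)$. Put $w=w_0(z_0)$.

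For $|s-a|\le\Lambda\sqrt N$ and complex $y,u$ of modulus at most $2\Lambda$, we have $r-s=b+O(\Lambda\sqrt N)$. There $k_s$ is holomorphic, and its logarithmic derivatives
\[
g(2s)-y\qquad\text{and}\qquad\sqrt N\Big(\frac{b-1}{r-s}-1\Big)
\]
are $O(\Lambda)$. Consequently $w_0\asymp w$ on $Q$, and $|w_1|\lesssim Nw$ on the polydisc of radius $2/\Lambda$ around $z_0$. Thus $h=\max_Q|w_1|/w$ satisfies
\[
h^2w\gtrsim\lambda^2\Lambda^{-2},\qquad h\lesssim N,\qquad w\lesssim\Lambda^2 .
\]
In particular, $h$ and $w$ are at least $N^{-C}$.

By Cauchy's estimates, the Taylor polynomial of degree $\Lambda^2$ of $w_1/w$ at $z_0$ has error $O(N4^{-\Lambda^2})$ on $Q$, which is negligible. By Markov's inequality for polynomials, its gradient on $Q$ is $O(\Lambda^5h)$. Let $A^*\subset Q$ be a cell whose closure contains a maximizer of $|w_1|$ on $Q$. Its side is $\Lambda^{-6}$, so on $A^*$ the function $w_1$ has constant sign and modulus at least $hw/2$. Since $\Prob(\mathcal E^c)$ is negligible,
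\[
|u_{A^*}|\gtrsim hw\Lambda^{-12},\qquad\pi_{A^*}\asymp w\Lambda^{-12}.
\]
This gives the first claim. The second follows from the first, because H\"older's inequality and \eqref{eq:mom} yield $|u_A|\lesssim\pi_A\log(e/\pi_A)$.
\end{proof}

The theorem is trivial unless $n\ge C\Lambda^{16}d^2/I$. In that case Lemmas \ref{lem:lsi} and \ref{lem:cell} give $n\pi_{A^*}\ge N$. Write $M_A=m_AP_0+E_A$ with $m_A=n\theta u_A$. We apply Chernoff's bound to $n_A$, and Lemma \ref{lem:conc} with $\tau^2=\min\{1,\pi_A+N/n\}$. With probability at least $1-e^{-cN}$, all cells satisfy
\[
n_A+N\asymp n\pi_A+N,\qquad\frac{\|E_A\|}{\sqrt{n_A+N}}\le\eta:=C\sqrt N\log(nN).
\]
On this event,
\[
\Delta:=\frac{|m_{A^*}|}{\sqrt{n_{A^*}+N}}\gtrsim\frac{\lambda\sqrt{n/d}}{\Lambda^7}\gtrsim\frac{\sqrt{nNI}}{d\Lambda^7}.
\]
As $d<N/2$, we have $\gap(mP_0)=m_+$ for all real $m$. Weyl's inequality then gives $|\gap(\epsilon M_A)-(\epsilon m_A)_+|\le2\|E_A\|$. If $\Delta\ge8\eta$, the selected pair satisfies $\epsilon m_A/\sqrt{n_A+N}\ge\Delta-4\eta\ge\Delta/2$. By \eqref{eq:DK}, $\|\hat P-P\|\le8\eta/\Delta$ in every case.\qed

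\section{The Threshold for Polynomial Estimators}\label{sec:low}
\subsection{The Estimators}
In this section the channel is known and $P$ is uniformly distributed on $G(d,N)$.

\begin{definition}
An \emph{estimator of degree $D$} is an $N\times N$ matrix $\hat P$ whose entries are polynomials of total degree at most $D$ in $X_1,\dots,X_n$, with coefficients that are arbitrary measurable functions of $(Y_1,\dots,Y_n)$. We denote by $\mathcal R_D(n)$ the infimum of $\E\|\hat P-P\|_{\HS}^2$ over these estimators.
\end{definition}

The constant guess $(d/N)\Id$ has risk $\mathcal R_0=\|P_0\|_{\HS}^2=d(N-d)/N$. Our basic inequality needs no assumption on $I$ or on the size of $N$.

\begin{theorem}\label{thm:lower}
Let $D\ge1$ and suppose that $q:=D^6d/N\le1/36$. For every channel and every $n$,
\[
\mathcal R_D(n)\ge\mathcal R_0\Big(1-\frac{2n}{d^2}\sum_{j=1}^D\beta_jq^j-n\,e^{-1/(6\sqrt q)}\Big).
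\]
\end{theorem}

It leads to the following two-sided result.

\begin{theorem}\label{thm:threshold}
Fix $\delta>0$ and $K\ge1$. There is a constant $C$ such that the following holds for every linear-sleeve model with $d\le N^{1-\delta}$ and $I\ge N^{-K}$.
\begin{enumerate}
\item[(i)] If $1\le D\le N^{\delta/12}$, then $\mathcal R_D(n)\ge\mathcal R_0\big(1-(D\log N)^C\,nI/d^2\big)$.
\item[(ii)] If $D\ge C\log N$ and $n\ge(\log N)^C\,d^2/I$, then $\mathcal R_D(n)\le C\mathcal R_0/\log^2N$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:lower}}
Schramm and Wein \cite{SW} bound low-degree estimation under additive Gaussian noise by applying Jensen's inequality to the signal and inverting the resulting relations by cumulants. Our model is not of that form. However, the Gram matrix of the points is the sum of a contribution from $L^\perp$ and an independent Wishart matrix from $L$, and we adapt their strategy to this decomposition. Invariant theory was used for low-degree bounds in a different setting in \cite{KMW}.

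The values $Y_i$ are independent of $P$. We condition on $Y_i=y_i$ until the last paragraph of the proof. Replacing $\hat P(x)$ by its average $\int O^T\hat P(Ox_1,\dots,Ox_n)O\,dO$ over the orthogonal group increases neither the degree nor the risk. The resulting estimator is equivariant, so its risk is the same for every $P$. We may thus let $P$ project onto the first $d$ coordinates and write $X_i=(X_i',X_i'')\in\R^d\times\R^{N-d}$. All these vectors are independent, and the $X_i''$ are standard Gaussian. Put $A=\hat P-(d/N)\Id$.

Introduce independent standard Gaussian vectors $\Xi_i'\in\R^d$, and set
\[
\zeta_i=X_i'+\mathrm i\,\Xi_i'\in\mathbb C^d,\qquad\Gamma_{ij}=\zeta_i^T\zeta_j ,
\]
without complex conjugation. Let $\kappa_k$ be the array of joint cumulants
\[
\kappa_k(i_1,\dots,i_{2k})=\cum(\Gamma_{i_1i_2},\dots,\Gamma_{i_{2k-1}i_{2k}}),\qquad 1\le i_1,\dots,i_{2k}\le n,
\]
and let $|\kappa_k|$ be its Euclidean norm. All moments of $\Gamma$ are real, since $\zeta$ and $\bar\zeta$ have the same law.

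\begin{lemma}\label{lem:corr}
We have $(\E\langle A,P_0\rangle)^2\le\Theta\,\E\|A\|_{\HS}^2$, where
\[
\Theta=\sum_{1\le k\le D/2}(2/N)^{k+1}|\kappa_k|^2 .
\]
\end{lemma}

\begin{proof}
Let $\tilde A(x)=\E A(x+\Xi)$, with $\Xi$ standard Gaussian in $(\R^N)^n$. This transform maps Hermite polynomials to monomials, and its inverse is $A(x)=\E\tilde A(x+\mathrm i\Xi)$. The polynomial $u^T\tilde A(x)v$ is orthogonally invariant and bilinear in $u,v$. Every invariant polynomial is a polynomial in the inner products of its arguments \cite{Wey}. Hence
\[
\tilde A(x)=F(\Gamma(x))\,\Id+\sum_{i,j=1}^nF_{ij}(\Gamma(x))\,x_ix_j^T,\qquad\Gamma(x)=(x_u^Tx_v)_{u\le v},
\]
with polynomials $F_{ij}$ of degree at most $D/2-1$. In the last $N-d$ coordinates, averaging over $X''$ cancels the inverse transform. So, for $z\in(\R^{N-d})^n$,
\begin{equation}\label{eq:shift}
\E A(X',X''+z)=\E\tilde A(\zeta,z).
\end{equation}
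Define coefficients $h_{ij,\mathbf m}$, indexed by multisets $\mathbf m$ of pairs $u\le v$, through
\[
\E F_{ij}(\Gamma+w)=\sum_{\mathbf m}h_{ij,\mathbf m}\,w^{\mathbf m}.
\]

\emph{The correlation.} Take $z=0$ in \eqref{eq:shift}. Since $P_0$ has trace zero,
\begin{equation}\label{eq:num}
\frac{\E\langle A,P_0\rangle}{1-d/N}=\sum_{i,j}\E[\Gamma_{ij}F_{ij}(\Gamma)]=\sum_{i,j,\mathbf m}h_{ij,\mathbf m}\cum\big(\Gamma_{ij},(\Gamma_{uv})_{uv\in\mathbf m}\big).
\end{equation}
The last equality is linear in $F_{ij}$. For monomials it follows by comparing coefficients in the formal identity $\partial_{ij}\mathcal M=\mathcal M\,\partial_{ij}\log\mathcal M$, where $\mathcal M$ is the moment generating series of $\Gamma$.

\emph{The second moment.} Let $\alpha\ne\alpha'$ be coordinates larger than $d$. By \eqref{eq:shift},
\begin{equation}\label{eq:poly}
\E A_{\alpha\alpha'}(X',X''+z)=\sum_{i,j,\mathbf m}h_{ij,\mathbf m}\,z_{i\alpha}z_{j\alpha'}\prod_{uv\in\mathbf m}\Big(\sum_{l>d}z_{ul}z_{vl}\Big).
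\end{equation}
The monomial coefficients of \eqref{eq:poly} are the coefficients of $\E[A_{\alpha\alpha'}\mid X'']$ in the monic Hermite basis. This basis is orthogonal, with norms at least one. By Jensen's inequality, $\E A_{\alpha\alpha'}^2$ is therefore at least the sum of their squares.

Expand the product, and consider the terms in which the coordinates $l$ chosen in the different factors are distinct and differ from $\alpha,\alpha'$. Such a monomial can arise from only one triple $(i,j,\mathbf m)$. Indeed, the coordinates $\alpha,\alpha'$ occur once and identify $i,j$, while each other coordinate that occurs does so twice and identifies one pair of $\mathbf m$. If $t$ choices give the same monomial, its coefficient is $t\,h_{ij,\mathbf m}$, whose square is at least $t\,h_{ij,\mathbf m}^2$. For $|\mathbf m|=k-1$, the number of choices, including those of $\alpha,\alpha'$, is at least $(N-d-k)^{k+1}\ge(N/2)^{k+1}$. Thus
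\[
\E\|A\|_{\HS}^2\ge\sum_{i,j,\mathbf m}(N/2)^{|\mathbf m|+2}\,h_{ij,\mathbf m}^2 .
\]
Applying Cauchy--Schwarz to \eqref{eq:num} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cum}
Put $Q(y)=\sum_{j=1}^Dq^j\mu_j(y)^2$ and $\eta=2d^{-2}\sum_{i=1}^nQ(y_i)$. If $\max_iQ(y_i)\le1/2$ and $\eta\le1$, then $\Theta\le\eta d^2/N$.
\end{lemma}

\begin{proof}
The vector $X_i'$ is rotation invariant. For $v\in\R^d$ and $t=|v|^2/2$, formula \eqref{eq:gen} gives the identity of formal series
\[
\log\E e^{v^T\zeta_i}=\log\Big(1+\sum_{j\ge1}\frac{\mu_j(y_i)\,t^j}{\sqrt{j!(a)_j}}\Big)=:\sum_{j\ge1}c_j(y_i)\frac{t^j}{j!}.
\]
So the odd cumulants of $\zeta_i$ vanish. A cumulant of $2j$ coordinates of $\zeta_i$ equals $c_j(y_i)$ times the number of pairings that match equal coordinates. We expand the logarithm and use $(a)_j\ge(d/2)^j$, $j!\le j^j$ and Cauchy--Schwarz over the $2^{j-1}$ compositions of $j$. For $j\le D$ this yields
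\begin{equation}\label{eq:cj}
c_j(y_i)^2\le\Big(\frac{4j^2}d\Big)^j\sum_{m\ge1}\ \sum_{\substack{j_1+\dots+j_m=j\\ j_1,\dots,j_m\ge1}}\ \prod_{l=1}^m\mu_{j_l}(y_i)^2\le\Big(\frac{4j^2}{dq}\Big)^j\,2Q(y_i),
\end{equation}
where the last step uses $\sum_{m\ge1}Q^m\le2Q$.

Let $\mathfrak t$ be the pairing $\{1,2\},\dots,\{2k-1,2k\}$. By the Leonov--Shiryaev formula \cite{LS}, a joint cumulant of $k$ products of two factors is the sum of the products of block cumulants over all partitions $\pi$ of $\{1,\dots,2k\}$ whose join $\pi\vee\mathfrak t$ has one block. By independence, a block $V$ contributes only if the sample indices $i_l$, $l\in V$, have a common value $i_V$. It must also have even size $2j_V$. Summing over the coordinates in the inner products, we obtain
\[
\kappa_k(i_1,\dots,i_{2k})=\sum_{\pi,\mathfrak s}d^{\,\#(\mathfrak s\vee\mathfrak t)}\prod_{V\in\pi}\mathbf 1\{i_l\text{ is constant on }V\}\,c_{j_V}(y_{i_V}).
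\]
Here $\mathfrak s$ runs over the pairings that refine $\pi$, and $\#$ counts blocks. There are at most $k^k$ pairings, and each has at most $k^k$ coarsenings. So the sum has at most $k^{2k}$ terms.

We have $\sum_Vj_V=k$, and $\pi$ arises from $\mathfrak s$ by $\sum_V(j_V-1)$ mergers of two blocks. Each merger lowers the number of blocks of the join with $\mathfrak t$ by at most one. Therefore
\[
\#(\mathfrak s\vee\mathfrak t)\le1+\sum_{V\in\pi}(j_V-1).
\]
The saving of one power of $d$ per block is the source of the factor $d^2$ in the threshold. The triangle inequality now gives
\[
\Big(\frac2N\Big)^{k+1}|\kappa_k|^2\le\frac{2d^2}N\max_\pi\prod_{V\in\pi}\Big[\frac1{d^2}\Big(\frac{2k^4d^2}N\Big)^{j_V}\sum_{i=1}^nc_{j_V}(y_i)^2\Big].
\]
By \eqref{eq:cj} and $j_V\le k\le D/2$, each bracket is at most $(8k^6/D^6)^{j_V}\eta\le8^{-j_V}\eta$. Since $\eta\le1$, the product is at most $8^{-k}\eta$. Summing over $k$ proves the lemma.
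\end{proof}

The conditional risk equals $\mathcal R_0-2\E\langle A,P_0\rangle+\E\|A\|_{\HS}^2$, which is at least $\mathcal R_0-\Theta$ by Lemma \ref{lem:corr}. It is also nonnegative, and $d^2/N\le\mathcal R_0$. By Lemma \ref{lem:cum} it is therefore always at least
\[
\mathcal R_0\big(1-\eta-\mathbf 1\{\max\nolimits_iQ(y_i)>1/2\}\big).
\]
It remains to average over the $y_i$. We have $\E\eta=2nd^{-2}\sum_{j\le D}\beta_jq^j$. For $p=1/(6\sqrt q)\ge1$, hypercontractivity gives $\|Q(Y)\|_p\le\sum_{j\ge1}(4p^2q)^j=1/8$. Hence $\Prob(Q(Y)>1/2)\le e^{-p}$, and a union bound completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:threshold}}
Let $J=\lceil2K/\delta\rceil$.

(i) Here $q\le N^{-\delta/2}$, so $\sum_{j>J}\beta_jq^j\le N^{-K}\le I$. For $j\le J$, either $\beta_j\le I$ or $\log(e/\beta_j)\lesssim\log N$. In both cases \eqref{eq:rho} and Lemma \ref{lem:compare} give
\[
\beta_jq^j\le D^{6J}\beta_j\rho_j^2\lesssim D^{6J}I\log^{2J}N .
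\]
Also $e^{-1/(6\sqrt q)}\le I/d^2$. The claim follows from Theorem \ref{thm:lower}.

(ii) By discarding samples we may assume that $n$ is at most polynomial in $N$. By \eqref{eq:rho} and Lemma \ref{lem:compare}, some $1\le j\le J$ satisfies $\beta_j\rho_j^2\ge I/(2J)$. Define
\[
h(r)=r\big(\bar p_j'(r)-\bar p_j''(r)\big)=j\bar p_j(r)+\nu\bar p_j'(r),\qquad T=\nu^{-1/2}\mu_j(Y)h(R).
\]
The two forms of $h$ agree by Laguerre's differential equation. The first shows that $M_T$ is a polynomial of degree $2j$ in the $X_i$. The second shows that $\|h(R)\|_p\lesssim\sqrt\nu\,p^j$.

Integration by parts in the variable $R-S$, which is independent of $(S,Y)$, gives
\[
\E[(R-S)(\bar p_j'-\bar p_j'')(R)\mid Y]=b\,\E[\bar p_j'(R)\mid Y].
\]
Since $R-S=R(b/\nu-\sigma U)$, this and \eqref{eq:can} imply $\sigma\,\E[Uh(R)\mid Y]=(bj/\nu)\rho_j\mu_j(Y)$. By \eqref{eq:mean},
\[
\E M_T=mP_0,\qquad m\gtrsim\sqrt N\beta_j\rho_j/d .
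\]

We use the matrix moment inequality \cite[Theorem A.1]{CGT} together with symmetrization. For independent symmetric $N\times N$ matrices $V_i$ and $p=2\Lambda$, it bounds the $L^p$ norm of $\|\sum_i(V_i-\E V_i)\|$ by
\[
C\sqrt p\,\Big\|\sum_i\E V_i^2\Big\|^{1/2}+Cp\,\big(\E\max_i\|V_i\|^p\big)^{1/p}.
\]
Take $V_i=T_iW_i$. From $W^2=(N-2)W+(N-1)\Id$, \eqref{eq:mom} and \eqref{eq:trunc} we get $\|\E T^2W^2\|\le N\beta_j\Lambda^C$. The maximum has $L^p$ norm at most $n^{1/p}N\|T\|_p\le N\Lambda^C$. Since $\rho_j\le\sqrt{d/N}$, the error $\Delta=\|M_T/m-P_0\|$ satisfies
\[
\|\Delta\|_{2\Lambda}\le\Lambda^{C}\Big(\frac d{\sqrt{nI}}+\frac{d^{3/2}}{nI}\Big)\le\Lambda^{-2},
\]
provided that the constant in the hypothesis on $n$ is large enough.

Let $G=M_T/m+(d/N)\Id$ and $\hat P=G^\Lambda$. This estimator has degree $2j\Lambda$. Since $\|G-P\|=\Delta$, we have $\|\hat P-P\|\le(1+\Delta)^\Lambda-1$. By Weyl's inequality, $\hat P$ is within $\Delta^\Lambda$ in operator norm of a matrix of rank at most $d$. Therefore
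\[
\|\hat P-P\|_{\HS}\le\sqrt{2d}\,\big((1+\Delta)^\Lambda-1\big)+2\sqrt N\Delta^\Lambda .
\]
The right-hand side has $L^2$ norm $O(\sqrt d/\Lambda)$, which proves the claim.\qed

\section{Examples}\label{sec:ex}
Fix $\ell\ge1$ and $\beta>0$. We say that a channel has \emph{Laguerre exponent $\ell$} if $\beta_1=\dots=\beta_{\ell-1}=0$ and $\beta_\ell\ge\beta$. By \eqref{eq:rho} and Lemma \ref{lem:compare}, for all $d<N/2$ we then have
\begin{equation}\label{eq:ell}
I\asymp(d/N)^\ell,\qquad d^2/I\asymp N^\ell/d^{\ell-2}.
\end{equation}

\subsection{Exhaustive Search on the Grassmannian}
We compare \eqref{eq:ell} with global optimization over $G(d,N)$, in the spirit of the second algorithm of \cite{Kei}.

\begin{proposition}\label{prop:it}
Fix $\ell$, $\beta$ and $\varepsilon>0$. For a known channel with $\beta_\ell\ge\beta$, there is an estimator that achieves $\|\hat P-P\|_{\HS}^2\le\varepsilon d$ with probability at least $0.9$ from $O(dN)$ samples. In the model \eqref{eq:reg}, for $\varepsilon$ below an absolute constant, every estimator that achieves this for all $P$ needs $n\gtrsim dN$.
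\end{proposition}

\begin{proof}
For $H\in G(d,N)$ put $S_H=|HX|^2/2$. Multiplying the generating functions \eqref{eq:gen} for $P$ and $H$ and taking expectations gives $\E[p_j(S)p_\ell(S_H)]=\delta_{j\ell}\,\E|H\omega|^{2\ell}$. Hence
\begin{equation}\label{eq:pop}
\E[\mu_\ell(Y)p_\ell(S_H)]=\beta_\ell\,\E|H\omega|^{2\ell}\le\beta_\ell\,\E|H\omega|^2=\beta_\ell\Big(1-\frac{\|P-H\|_{\HS}^2}{2d}\Big),
\end{equation}
with equality at $H=P$. In the product $\mu_\ell(Y)p_\ell(S_H)$, clip both $\mu_\ell(Y)$ and $(S_H-a)/\sqrt a$ to $[-t,t]$. By hypercontractivity, for a large constant $t$ this changes the expectation by at most $\beta\varepsilon/8$, uniformly in $H$. Let $\hat P$ maximize the empirical mean of the clipped product.

The clipped product is a bounded Lipschitz function of $\langle H,XX^T-\Id\rangle/\sqrt{2d}$. Let $\epsilon_i$ be independent random signs and $n\ge N$. By symmetrization and contraction, the expected uniform deviation of the empirical mean is at most
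\[
\frac C{\sqrt n}+\frac{C\sqrt d}{n}\,\E\Big\|\sum_{i=1}^n\epsilon_i(X_iX_i^T-\Id)\Big\|\lesssim\sqrt{dN/n}.
\]
For $n\ge CdN$ the deviation is at most $\beta\varepsilon/8$ with probability at least $0.9$, and \eqref{eq:pop} gives the first claim.

In the model \eqref{eq:reg}, the data carry at most $\frac n2\log2$ nats about $P$ under any prior, since $|g|\le1$. The Grassmannian contains $e^{cdN}$ points at mutual Hilbert--Schmidt distance at least $c\sqrt d$ \cite{Sza}. Fano's inequality gives the second claim.
\end{proof}

If $\ell=1$ or $d\asymp N$, then $I\asymp d/N$ and the logarithm in Theorem \ref{thm:known} is bounded. In the model \eqref{eq:reg}, NWS then uses $O(dN)$ samples, which is optimal among all estimators. If $\ell\ge2$ and $d\le N^{1-\delta}$, low-degree estimators lose the polynomial factor $(N/d)^{\ell-1}$, up to logarithms. For $d=N^{1-o(1)}$ and fixed $\ell$, Theorem \ref{thm:known} and Proposition \ref{prop:it} agree up to a factor $N^{o(1)}$. We do not prove a matching lower bound for arbitrary channels in this last range.

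\subsection{Three Families of Profiles}
We work in the model \eqref{eq:reg} and write $f=g(2S)$. Since $\E Y^2\le2$, we always have $\beta_j\ge\frac12(\E[fp_j(S)])^2$. If $f$ takes only two values, then also $\beta_j\le(\E[fp_j(S)])^2/\Var f$.

\emph{Monotone profiles.} Let $f$ be a nondecreasing function of $u=p_1(S)=(S-a)/\sqrt a$ that increases by a fixed positive amount between $u=0$ and $u=1$. Then $\E[fu]\gtrsim\Prob(u\ge1)\Prob(u\le0)\gtrsim1$, so $\ell=1$. Thus NWS recovers $L$ to any fixed accuracy from $O(dN)$ noisy random samples. This is the order of the number of exact adaptive queries in \cite{Kei}.

\emph{Nested sleeves.} Every exponent occurs in every codimension. Let $p^*$ be a best $L^1(\gamma_a)$ approximation to $p_\ell$ by polynomials of degree less than $\ell$, and put $f=\operatorname{sign}(p_\ell-p^*)(S)$. This function is constant on each of at most $\ell+1$ concentric shells around $L$. By optimality of $p^*$, it is orthogonal to all polynomials in $S$ of degree less than $\ell$. By H\"older's inequality and hypercontractivity,
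\[
\E[fp_\ell(S)]=\|(p_\ell-p^*)(S)\|_1\ge16^{-\ell}\|(p_\ell-p^*)(S)\|_2\ge16^{-\ell}.
\]
So the exponent is $\ell$, with $\beta$ independent of $d$ and $N$.

\emph{A single sleeve.} Let $f$ be the indicator of $\{x:|\dist(x,L)^2-d|\le\sqrt{2d}\}$, with $d$ larger than an absolute constant. Put $s_\pm=a\pm\sqrt a$. Since $(s\gamma_a)'=(a-s)\gamma_a$,
\[
\E[fp_1(S)]=a^{-1/2}\big(s_-\gamma_a(s_-)-s_+\gamma_a(s_+)\big).
\]
Both terms in the parentheses are of order $\sqrt a$, and the logarithm of the ratio of the second to the first is
\[
a\log\frac{\sqrt a+1}{\sqrt a-1}-2\sqrt a\asymp a^{-1/2}.
\]
Hence $\beta_1\asymp1/d$, while $\beta_2\asymp1$ by the central limit theorem. By Lemma \ref{lem:compare}, $I$ equals $1/N+d^2/N^2$ up to logarithmic factors, and the threshold is
\[
\min\{d^2N,\ N^2\}
\]
up to such factors. For this simple function, the ratio to the statistical optimum $dN$ is $\min\{d,N/d\}$. It is bounded at both ends of the range of $d$ and reaches $\sqrt N$ at $d=\sqrt N$.

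\begin{thebibliography}{99}\small
\bibitem{Bei} R.~Beinert, \emph{Approximation of curve-based sleeve functions in high dimensions}, arXiv:2109.06726.
\bibitem{CGT} R.~Y. Chen, A.~Gittens, and J.~A. Tropp, \emph{The masked sample covariance estimator: an analysis using matrix concentration inequalities}, Inf. Inference \textbf{1} (2012), 2--20.
\bibitem{CDDKP} A.~Cohen, I.~Daubechies, R.~DeVore, G.~Kerkyacharian, and D.~Picard, \emph{Capturing ridge functions in high dimensions from point queries}, Constr. Approx. \textbf{35} (2012), 225--243.
\bibitem{CW} R.~D. Cook and S.~Weisberg, \emph{Discussion of ``Sliced inverse regression for dimension reduction''}, J. Amer. Statist. Assoc. \textbf{86} (1991), 328--332.
\bibitem{DLB} A.~Damian, J.~D. Lee, and J.~Bruna, \emph{The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models}, arXiv:2506.05500.
\bibitem{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna, \emph{Computational-statistical gaps in Gaussian single-index models}, arXiv:2403.05529.
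\bibitem{FSV} M.~Fornasier, K.~Schnass, and J.~Vyb\'iral, \emph{Learning functions of few arbitrary linear parameters in high dimensions}, Found. Comput. Math. \textbf{12} (2012), 229--262.
\bibitem{Gro} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. \textbf{97} (1975), 1061--1083.
\bibitem{Jan} S.~Janson, \emph{Gaussian Hilbert spaces}, Cambridge University Press, 1997.
\bibitem{JKMS} N.~Joshi, H.~Koubbi, T.~Misiakiewicz, and N.~Srebro, \emph{Learning single-index models via harmonic decomposition}, arXiv:2506.09887.
\bibitem{Kei} S.~Keiper, \emph{Approximation of generalized ridge functions in high dimensions}, arXiv:1701.07018.
\bibitem{KMW} D.~Kunisky, C.~Moore, and A.~S. Wein, \emph{Tensor cumulants for statistical inference on invariant distributions}, FOCS 2024.
\bibitem{LM} H.~Latourelle-Vigeant and T.~Misiakiewicz, \emph{Statistical-computational trade-offs in learning multi-index models via harmonic analysis}, arXiv:2602.09959.
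\bibitem{LS} V.~P. Leonov and A.~N. Shiryaev, \emph{On a method of calculation of semi-invariants}, Theory Probab. Appl. \textbf{4} (1959), 319--329.
\bibitem{Li} K.-C. Li, \emph{Sliced inverse regression for dimension reduction}, J. Amer. Statist. Assoc. \textbf{86} (1991), 316--327.
\bibitem{MUV} S.~Mayer, T.~Ullrich, and J.~Vyb\'iral, \emph{Entropy and sampling numbers of classes of ridge functions}, Constr. Approx. \textbf{42} (2015), 231--264.
\bibitem{SW} T.~Schramm and A.~S. Wein, \emph{Computational barriers to estimation from low-degree polynomials}, Ann. Statist. \textbf{50} (2022), 1833--1858.
\bibitem{SZB} M.~J. Song, I.~Zadik, and J.~Bruna, \emph{On the cryptographic hardness of learning single periodic neurons}, NeurIPS 2021.
\bibitem{Sza} S.~J. Szarek, \emph{Nets of Grassmann manifold and orthogonal group}, Proceedings of Research Workshop on Banach Space Theory, University of Iowa, 1982, 169--185.
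\bibitem{Sze} G.~Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., American Mathematical Society, 1975.
\bibitem{WNL} Z.~Wang, E.~Nichani, and J.~D. Lee, \emph{Learning hierarchical polynomials with three-layer neural networks}, ICLR 2024.
\bibitem{Wey} H.~Weyl, \emph{The classical groups}, Princeton University Press, 1939.
\end{thebibliography}

\end{document}
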